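\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\El}{\mathsf D}
\newcommand{\Dd}{\mathrm D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Ind}{\mathbb I}
\newcommand{\CP}{C_{\mathsf P}}
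\newcommand{\ns}{\nu_\star}
\newcommand{\veps}{\varepsilon}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Diag}{Diag}

\title{First-order regularity suffices for the spectral gap of Dikin walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Dikin walks on a convex body in $\R^d$ under conditions that involve only first derivatives of the local metric.
Chen and Kook showed that strong self-concordance, $\bar\nu$-symmetry, and a bounded mixed trace give total-variation mixing in $\Ot(d\bar\nu\log^4(M/\veps))$ steps from an $M$-warm start. Their $\chi^2$-guarantee needs two further conditions on second derivatives.
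Our main result removes both. If the proposal radius is redrawn at every step from a fixed geometric distribution, the three first-order conditions give a spectral gap $\Omega(1/(d\bar\nu))$, with no logarithmic loss.
The relaxation time becomes $O(d^2\log^2(em/d))$ on polytopes with $m$ inequalities, in place of $O(d^2\log^{22}(em))$, and nearly quadratic in the ambient dimension on truncated PSD cones.
We also show that the general bound is optimal in the dimension, the symmetry parameter, and the mixed trace, and that every fixed radius can lose a factor $d/\log^2d$.
The proof rests on a Hardy-type inequality for the set of points at which proposals are rejected.
\end{abstract}

\section{Introduction}

Random walks have been the main tool for sampling from convex bodies since the volume algorithm of Dyer, Frieze, and Kannan~\cite{DFK91}. When the body is given explicitly, a walk can adapt its steps to the nearby boundary. The Dikin walk of Kannan and Narayanan~\cite{KN12} does so with a local metric $g$ taken from interior-point methods. In its Gaussian form, it proposes a step with covariance $\frac{r^2}{d}g(x)^{-1}$ and applies a Metropolis filter. The walk is affine-invariant, and it extends from polytopes to every body with a self-concordant barrier~\cite{Nar16}.

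On a polytope with $m$ inequalities, the logarithmic barrier gives mixing in $O(md)$ steps from a warm start. Chen, Dwivedi, Wainwright, and Yu~\cite{CDWY18} reweighted the inequalities to reach $\Ot(d^{5/2})$ and conjectured $\Ot(d^2)$. Laddha, Lee, and Vempala~\cite{LLV20} introduced strong self-concordance (SSC) and $\bar\nu$-symmetry, aiming at a general bound $\Ot(d\bar\nu)$. Their analysis of the filter was incomplete, and later frameworks~\cite{KV24,JC25} added conditions that force a high acceptance probability at every point. Those conditions are hard to verify. For the Lee--Sidford metric~\cite{LS19}, Kook~\cite{Koo26} reached $\Ot(d^{9/4})$ in this way.

Chen and Kook~\cite{CK26} obtained $\Ot(d^2)$ from two general theorems. Lu~\cite{Lu26} and Song and Zhang~\cite{SZ26} gave concurrent quadratic bounds for the Lee--Sidford walk. The first theorem of~\cite{CK26} assumes SSC, $\bar\nu$-symmetry, and a bounded mixed trace. These conditions involve only first derivatives and are easy to check. However, the radius must shrink with the warmness $M$ and the error $\veps$, the bound grows like $\log^4(M/\veps)$, and no spectral gap follows. The second theorem gives a gap $\Omega(1/(d\bar\nu))$, but it also assumes lower-trace self-concordance (LTSC) and a fourth-order bootstrap condition. They verify these only for the Lee--Sidford metric scaled by $\log^{20}(em)$.

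We prove the conclusion of their second theorem under the hypotheses of their first. The only change to the walk is that each step uses the radius $4^{-j}r$ with probability $2^{-j-1}$. Theorem~\ref{thm:gap} gives this walk a gap $\Omega(1/(d\bar\nu))$. From a cold start with $\log M\asymp d$, the general first-order bound thus drops from $\Ot(d^5\bar\nu)$ to $O(d^2\bar\nu)$. The theorem also allows relatively smooth log-concave targets, and it needs symmetry only in an averaged form, with a parameter $\ns\le2\bar\nu$. Theorem~\ref{thm:fixed} carries these two extensions over to the unchanged walk and saves one logarithm there. Table~\ref{tab} compares the statements.

Theorem~\ref{thm:lower} shows that the random radius is necessary: under the first-order conditions, the best fixed radius can have a gap smaller by a factor $d/\log^2d$. It also shows that the bound of Theorem~\ref{thm:gap} is optimal over all laws of the radius, and that the mixed-trace condition cannot be dropped.

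\begin{table}[t]
\centering\small
\caption{General bounds for exponential targets. Here $M=1+\chi^2(\mu_0\|\pi)$, and $L\asymp\log(d\bar\nu M/\veps)$, with $\ns$ in place of $\bar\nu$ in the last row. Every row assumes SSC and a bounded mixed trace.}\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Radius & Further assumptions & Steps & Guarantee\\
\midrule
\cite[Thm.~1]{CK26} & $L^{-3/2}$ & symmetry & $d\bar\nu L^3\log(M/\veps)$ & TV\\
\cite[Thm.~2]{CK26} & constant & symmetry, LTSC, bootstrap & $d\bar\nu\log(M/\veps)$ & $\chi^2$\\
Theorem~\ref{thm:gap} & random & average symmetry & $d\ns\log(M/\veps)$ & $\chi^2$\\
Theorem~\ref{thm:fixed} & $L^{-1}$ & average symmetry & $d\ns L^2\log(M/\veps)$ & TV\\
\bottomrule
\end{tabular}
\end{table}

Random step sizes have been analyzed for other chains. Grazzi, Livingstone, and Riou-Durand~\cite{GLR26} show that they make spectral gaps robust to tuning. Closest to our work, Qin~\cite{Qin26} shows that they give the Metropolis-adjusted Langevin algorithm a gap that no fixed step size guarantees. Our proof certifies the gap with a vector field of prescribed divergence, an idea that Kook and Vempala~\cite{KV26} used for Hit-and-Run. From~\cite{CK26} we take the cubic formula for the derivative of the log proposal ratio, the use of a downhill half-space, and a stopping argument. The new ingredients are a Hardy-type inequality for the rejection region (Lemma~\ref{lem:hardy}) and a multiscale argument that exploits it (Lemma~\ref{lem:chain}).

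Our results concern the general theory of Dikin walks, and they leave the warm-start exponent on polytopes at two. For uniform sampling with few inequalities, other algorithms need fewer iterations. For example, the sampler of Gu, Shi, Tian, and Yang~\cite{GSTY26} uses $\Ot(m)$.

\section{Preliminaries}

We fix notation, define the two walks, and state the conditions on the metric.

\subsection{Basic setup and notation}

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants, and $c,C$ denote positive universal constants. The Euclidean norm is $|\cdot|$. Let $\K\subset\R^d$ be a convex body with interior $\Omega$. The target is $\pi\propto e^{-V}\Ind_\Omega$, where $V\in C^2(\Omega)$ is convex, and we also write $\pi$ for its density. The target is \emph{exponential} if $V$ is linear. We write $\norm{\cdot}_2$ for the norm of $L^2(\pi)$.

A $\pi$-reversible kernel $\mathsf T$ has Dirichlet form $\cE_{\mathsf T}(f)=\frac12\iint(f(z)-f(x))^2\,\mathsf T(x,\mathrm dz)\,\pi(\mathrm dx)$ and spectral gap $\gap(\mathsf T)=\inf_f\cE_{\mathsf T}(f)/\Var_\pi f$. Its lazy version $\widetilde{\mathsf T}=(I+\mathsf T)/2$ has nonnegative spectrum, so
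\begin{equation}\label{eq:contraction}
\chi^2(\mu_0\widetilde{\mathsf T}^N\|\pi)\le e^{-N\gap(\mathsf T)}\,\chi^2(\mu_0\|\pi).
\end{equation}

\subsection{Local metrics and Dikin walks}

A \emph{local metric} is a $C^1$ map $g$ from $\Omega$ to the positive-definite matrices. Set
\[
\norm h_x^2=h\tp g(x)h,\qquad \norm v_{x,*}^2=v\tp g(x)^{-1}v,\qquad \El(x,\rho)=\{y:\norm{y-x}_x\le\rho\}.
\]
For a vector field $F$ and a function $u$, we write $\norm F_g$ and $\norm{\nabla u}_*$ for the functions $x\mapsto\norm{F(x)}_x$ and $x\mapsto\norm{\nabla u(x)}_{x,*}$. The \emph{Poincar\'e constant} $\CP$ is the least constant such that $\Var_\pi U\le\CP\int\norm{\nabla U}_*^2\dd\pi$ for all $U\in L^2(\pi)\cap H^1_{\mathrm{loc}}(\Omega)$.

\paragraph{Fixed radius.}
For a step size $\eta>0$, let $\cP_x^\eta=\mathsf N(x,\eta^2g(x)^{-1})$, with density $p_x^\eta$. For $x,z\in\Omega$, set
\[
\ell_\eta(x,z)=\log\frac{p_x^\eta(z)}{p_z^\eta(x)},\qquad
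q_x^\eta(z)=p_x^\eta(z)\min\bigl\{1,e^{V(x)-V(z)-\ell_\eta(x,z)}\bigr\}.
\]
The Dikin kernel $\cT_\eta$ moves from $x$ to $z\in\Omega$ with density $q_x^\eta(z)$ and otherwise stays at $x$. Its \emph{radius} is $\eta\sqrt d$. It is $\pi$-reversible, and its Dirichlet form is
\begin{equation}\label{eq:G}
\cE_\eta(f)=\tfrac12\norm{G_\eta}_2^2,\qquad\text{where}\quad G_\eta(x)^2=\int_\Omega(f(z)-f(x))^2\,q_x^\eta(z)\dd z.
\end{equation}

\paragraph{Random radius.}
The \emph{random-radius Dikin walk} with base radius $r$ has the kernel
\[
\cR_r=\sum_{j\ge0}2^{-j-1}\,\cT_{4^{-j}r/\sqrt d}.
\]
In words, toss a fair coin until it shows heads, divide the radius by four for each tail, and take one ordinary Dikin step. The tosses do not depend on the state, so $\cR_r$ is $\pi$-reversible.

\subsection{Regularity conditions}

With $g=g(x)$, the normalized derivative of the metric is
\[
\cJ_x[u,v,w]=(g^{-1/2}u)\tp\,\Dd g(x)[g^{-1/2}w]\,g^{-1/2}v.
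\]
Its partial traces are the vectors $(\Tr_{12}\cJ_x)_k=\sum_i\cJ_x[e_i,e_i,e_k]$ and $(\Tr_{23}\cJ_x)_k=\sum_i\cJ_x[e_k,e_i,e_i]$.

\begin{definition}[\cite{LLV20,CK26}]
The metric $g$ is \emph{SSC} if $\norm{\cJ_x[\cdot,\cdot,w]}_\F\le2|w|$ for all $x,w$. It has \emph{$\gamma$-bounded mixed trace} if $|\Tr_{23}\cJ_x|\le\gamma\sqrt d$ for all $x$. It is \emph{$\bar\nu$-symmetric} if $\El(x,1)\subseteq\K\cap(2x-\K)\subseteq\El(x,\sqrt{\bar\nu})$ for all $x$.
\end{definition}

SSC implies
\begin{equation}\label{eq:J}
|\cJ_x[u,v,w]|\le2|u||v||w|,\qquad\norm{\cJ_x}_\F^2\le4d,\qquad|\Tr_{12}\cJ_x|\le2\sqrt d.
\end{equation}
We need the outer inclusion in $\bar\nu$-symmetry only on average along chords.

\begin{definition}[Average symmetry]
The metric $g$ is \emph{$\ns$-symmetric on average} if, for every $x\in\Omega$, we have $\El(x,1)\subseteq\K$ and
\[
\int_{-1/2}^{1/2}\norm h_{x+th}^2\dd t\le\ns\qquad\text{whenever }x\pm h\in\K.
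\]
\end{definition}

\begin{remark}\label{rem:sym}\normalfont
Taking $x\pm h\in\partial\K$ shows that $\ns\ge1$. A $\bar\nu$-symmetric metric has $\norm h_{x+th}^2\le\bar\nu/(1-|t|)^2$, so it admits $\ns=2\bar\nu$. If $\phi$ is a $\nu$-self-concordant barrier, then its unit Dikin ellipsoids lie in $\K$, and $\inner{\nabla\phi(y),z-y}\le\nu$ for $y\in\Omega$ and $z\in\K$~\cite{NN94}. For $g=\nabla^2\phi$, the integral equals $\inner{\nabla\phi(x+h/2)-\nabla\phi(x-h/2),h}$, so $g$ admits $\ns=4\nu$.
\end{remark}

All these conditions are invariant under affine changes of coordinates.

\subsection{Standard estimates}

Integrating the SSC bound along a segment gives the following comparison.

\begin{fact}[{\cite[Lemmas 1.1 and 1.2]{LLV20}}]\label{fact:compare}
Let $g$ be SSC, and let $x,y\in\Omega$ satisfy $\rho=\norm{y-x}_x\le1/4$. Then $\frac12g(x)\preceq g(y)\preceq2g(x)$ and $\norm{g(x)^{-1/2}g(y)g(x)^{-1/2}-I}_\F\le4\rho$.
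\end{fact}

\begin{fact}[Gaussian inequalities]\label{fact:gauss}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under $\mathsf N(0,I_d)$, every integrable locally Lipschitz $\varphi$ satisfies $\norm{\varphi-\E\varphi}_{L^k}\lesssim\sqrt k\,\norm{\,|\nabla\varphi|\,}_{L^k}$ for $k\ge2$.
\item Let $\mathsf Q$ be $\cP_y^t$ conditioned on a convex body. For Lipschitz $\varphi$ and bounded $\Psi$,
\[
\int\Psi\varphi^2\dd\mathsf Q\le2t^2\int\norm{\nabla\varphi}_{y,*}^2\dd\mathsf Q+\Bigl(\int\varphi^2\dd\mathsf Q\Bigr)\log\int e^\Psi\dd\mathsf Q.
\]
\end{enumerate}
\end{fact}

Part (a) is the Maurey--Pisier inequality~\cite{Pis86}. Part (b) combines the variational formula for entropy with the log-Sobolev inequality for strongly log-concave measures on convex sets~\cite{BL00}.

Finally, let $\delta F=\inner{\nabla V,F}-\dv F$, so that $\int u\,\delta F\dd\pi=\int\inner{\nabla u,F}\dd\pi$ when $F$ has compact support in $\Omega$. Since $\partial_k\delta F=\delta(\partial_kF)+(\nabla^2V\,F)_k$, two integrations by parts give the integrated Bochner identity
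\begin{equation}\label{eq:bochner}
\int(\delta F)^2\dd\pi=\int\bigl(\Tr[(\Dd F)^2]+F\tp\nabla^2V\,F\bigr)\dd\pi.
\end{equation}
It extends to compactly supported $H^1$ fields by mollification. It also holds for the standard Gaussian measure on $\R^d$, with $V(\xi)=|\xi|^2/2$.

\section{Main results}

We state two upper bounds, then the lower bounds, and then the consequences for specific metrics.

\subsection{Mixing with a random radius}

\begin{theorem}[Spectral gap under first-order conditions]\label{thm:gap}
Let $g$ be a $C^1$ local metric on a convex body $\K\subset\R^d$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $g$ is SSC;
\item $g$ is $\ns$-symmetric on average;
\item $g$ has $\gamma$-bounded mixed trace.
\end{enumerate}
Let $\pi\propto e^{-V}\Ind_\Omega$ with $0\preceq\nabla^2V\preceq\beta g$. Set $\kappa=\max\{1,\beta,\gamma^2\}$ and $r=\kappa^{-1/2}$. Then
\[
\frac1{\gap(\cR_r)}\lesssim\sqrt d+\kappa d\,\CP\lesssim\kappa d\ns.
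\]
Consequently, for every initial distribution $\mu_0$ and every $N\ge0$,
\[
\chi^2(\mu_0\widetilde\cR_r^N\|\pi)\le\exp\Bigl(-\frac{cN}{\kappa d\ns}\Bigr)\,\chi^2(\mu_0\|\pi).
\]
\end{theorem}

The hypotheses of \cite[Theorem~1]{CK26} give $\beta=0$, $\gamma=O(1)$, and $\ns=2\bar\nu$. In that case the contraction rate is the one in \cite[Theorem~2]{CK26}. The law of the radius does not depend on the start, the accuracy, or $\ns$.

\subsection{Mixing with a fixed radius}

The same tools sharpen \cite[Theorem~1]{CK26} for the ordinary walk.

\begin{theorem}[TV-mixing with a fixed radius]\label{thm:fixed}
Assume the hypotheses of Theorem~\ref{thm:gap}. Let $\veps\in(0,1/2)$, $M=1+\chi^2(\mu_0\|\pi)<\infty$, and $L=\log(e\kappa d\ns M/\veps)$. Take $\eta=c/(L\sqrt{\kappa d})$ for a small universal constant $c$. Then $\dtv(\mu_0\widetilde\cT_\eta^N,\pi)\le\veps$ after
\[
N=O\Bigl(\kappa d\ns L^2\log\frac M\veps\Bigr)\quad\text{steps}.
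\]
\end{theorem}

\subsection{Optimality}

A \emph{radius mixture} is a kernel $\int\cT_\eta\,\varrho(\mathrm d\eta)$, where $\varrho$ is a probability measure on $(0,\infty)$. Both $\cT_\eta$ and $\cR_r$ are radius mixtures.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge7$, and let the target be uniform.
\begin{enumerate}[label=(\alph*)]
\item For all $\gamma\in[1,\sqrt d]$ and $\Lambda\ge d$, some convex body in $\R^d$ has a smooth, SSC, $14\Lambda$-symmetric metric with $\gamma$-bounded mixed trace for which every radius mixture has gap $O(1/(\gamma^2d\Lambda))$.
\item For every $\nu\ge2$, some convex body in $\R^d$ has a $\nu$-self-concordant barrier for whose Hessian metric every radius mixture has gap $O(1/(d^2\nu))$.
\item The cube has an SSC, $8d$-symmetric metric with $2$-bounded mixed trace such that
\[
\sup_{\eta>0}\gap(\cT_\eta)\lesssim\frac{\log^2d}{d^3},\qquad\text{whereas}\qquad\gap(\cR_{1/2})\gtrsim\frac1{d^2}.
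\]
\end{enumerate}
In (a) and (b), the lazy walk needs $\Omega(\gamma^2d\Lambda)$ and $\Omega(d^2\nu)$ steps, respectively, to bring the TV distance below $1/12$ from a start with $\mathrm d\mu_0/\mathrm d\pi\le2$.
\end{theorem}

Taking $\gamma=\sqrt d$ in (a) shows that SSC and $\bar\nu$-symmetry alone permit a mixing time $\Omega(d^2\bar\nu)$. Thus the bound $\Ot(d\bar\nu)$ proposed in~\cite{LLV20} fails for Gaussian proposals and general, non-Hessian metrics.

\subsection{Sampling from polytopes, PSD cones, and bodies with barriers}

The next three corollaries hold for every exponential target and every initial distribution. In each, $\tau$ is the number of steps after which the lazy random-radius walk, with a suitable universal base radius, has $\chi^2$-divergence at most $\veps\in(0,1/2)$. As before, $M=1+\chi^2(\mu_0\|\pi)$.

\begin{corollary}[Polytopes]\label{cor:poly}
Let $\K\subset\R^d$ be a bounded, full-dimensional polytope with $m$ inequalities, and normalize the weighted metrics as in \cite[\S2.4]{CK26}. The John metric gives
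\[
\tau=O\Bigl(d^2\log^2\frac{em}d\,\log\frac M\veps\Bigr).
\]
The Lee--Sidford and Lewis-weight metrics give $\tau=O(d^2\log^2(em)\log(M/\veps))$.
\end{corollary}

The corresponding bound in \cite[Corollary~4]{CK26} has the factor $\log^{22}(em)$. For the John and Lewis-weight metrics, the best earlier bounds known to us that are linear in $\log(M/\veps)$ have order $\Ot(d^{5/2})$~\cite{CDWY18,KV24,JC25}.

\begin{corollary}[Truncated PSD cones]\label{cor:psd}
Let $\K=\{X\succeq0:\inner{A_i,X}\ge b_i,\ 1\le i\le m\}$ be a bounded, full-dimensional set of symmetric $k\times k$ matrices. The hybrid metric $k\nabla^2(-\log\det X)+g_{\mathrm{LS}}$ of \cite[\S6.3]{CK26} gives $\tau=O(k^4\log^2(em)\log(M/\veps))$.
\end{corollary}

This upgrades \cite[Corollary~3]{CK26} from total variation to $\chi^2$-divergence and removes its factor $\log^3(kmM/\veps)$.

\begin{corollary}[Self-concordant barriers]\label{cor:barrier}
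If $\phi$ is any $\nu$-self-concordant barrier for $\K$, then the metric $d\,\nabla^2\phi$ gives $\tau=O(d^2\nu\log(M/\veps))$.
\end{corollary}

The factor $d^2\nu$ is optimal by Theorem~\ref{thm:lower}(b).

\section{Proof of Theorem~\ref{thm:gap} via a Hardy inequality}\label{sec:gap}

Under first-order conditions, there can be points at which almost every proposal of constant radius is rejected. Chen and Kook show that such points have small stationary mass. A spectral gap needs more, because a test function may concentrate on them. We show that the bad region is also \emph{thin}: any function that concentrates on it has a large gradient.

We then bound the variance of a function $f$ by transporting mass along a vector field $F$ with $\delta F\approx f$. Each trajectory is traversed with long steps where these are accepted, and with shorter ones inside the bad region. Short steps are costly, so little of the flow may pass through that region. The Bochner identity lets us choose $F$ so that $\norm F_g$ has a small gradient, and thinness then gives the required bound.

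\paragraph{Normalization.}
Replacing $g$ by $\kappa g$ divides $\cJ_x$ by $\sqrt\kappa$ and multiplies $\ns$ and $\CP$ by $\kappa$. Step size $\eta$ for $\kappa g$ is step size $\eta/\sqrt\kappa$ for $g$. In this section and the next, we therefore assume that
\[
g\text{ is SSC},\qquad\El(x,1)\subseteq\K,\qquad|\Tr_{23}\cJ_x|\le\sqrt d,\qquad0\preceq\nabla^2V\preceq g,
\]
so that $\kappa=r=1$. Set $R=10\sqrt d$ and $\eta_\star=1/(32R)$. By Markov's inequality, $\cP_x^\eta(\El(x,\eta R)^c)\le1/100$.

\subsection{Acceptance control and one-step coupling}

For $\eta\le\eta_\star$, define the \emph{bad region}
\[
\cB_\eta=\Bigl\{x\in\Omega:\ \cP_x^\eta\bigl(\{z\in\El(x,\eta R):\ell_\eta(x,z)>1\}\bigr)>\tfrac1{100}\Bigr\}.
\]
For a Lipschitz function $u$ with compact support in $\Omega$, set $\cH(u)=\int(\norm{\nabla u}_*^2+d\,u^2)\dd\pi$.

\begin{lemma}[Hardy inequality for the bad region]\label{lem:hardy}
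For every $\eta\le\eta_\star$ and every such $u$,
\[
\int_{\cB_\eta}u^2\dd\pi\lesssim\sqrt d\,\eta^3\,\cH(u).
\]
Moreover, $\cB_\eta=\varnothing$ if $\eta\le cd^{-3/2}$.
\end{lemma}

Coupling requires only a weaker property. Call $x\in\Omega$ \emph{$\eta$-good} if $\cP_x^\eta(\cA_x)\le1/20$, where
\[
\cA_x=\{z\in\El(x,\eta R):\ V(z)\le V(x)+1,\ \ell_\eta(x,z)>3\}.
\]

\begin{lemma}[One-step coupling]\label{lem:couple}
There is a universal $c_1\in(0,1/100]$ such that the following hold for all $\eta\le\eta_\star$ and $x_0\in\Omega$.
\begin{enumerate}[label=(\alph*)]
\item If $x_0\notin\cB_\eta$, then every point of $\El(x_0,c_1\eta)$ is $\eta$-good.
\item If $x,y\in\El(x_0,c_1\eta)$ are $\eta$-good, then $|f(x)-f(y)|\le15\,(G_\eta(x)+G_\eta(y))$ for every bounded Borel $f$, with $G_\eta$ as in~\eqref{eq:G}.
\end{enumerate}
\end{lemma}

\subsection{From one-step coupling to variance}

Lemma~\ref{lem:couple}(b) is a single-scale form of a pointwise gradient inequality in the sense of Haj\l asz~\cite{Haj96}. The next lemma combines such inequalities across scales.

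\begin{lemma}[Multiscale transport]\label{lem:chain}
Let $n\ge0$, and let $\Delta_j=4^{-j}\Delta_0$ with $0<\Delta_0\le1/4$. Let $E_{-1},E_0,\dots,E_n\subseteq\Omega$ be Borel sets with $E_{-1}=\Omega$ and $E_n=\varnothing$. Let $f$ and $G\ge0$ be bounded Borel functions such that
\begin{equation}\label{eq:osc}
|f(x)-f(y)|\le2^{j/2}\,(G(x)+G(y))
\end{equation}
whenever $0\le j\le n$, $x_0\in\Omega\setminus E_j$, and $x,y\in\El(x_0,\Delta_j)$. Set $w=(\sum_{j=0}^n2^j\Delta_j^{-2}\,\Ind_{E_{j-1}})^{1/2}$. Then every $F\in C_c^\infty(\Omega;\R^d)$ satisfies
\[
\int f\,\delta F\dd\pi\lesssim\norm G_2\,\Bigl(2^n\norm{\delta F}_2^2+\int w^2\norm F_g^2\dd\pi\Bigr)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Regular vector fields]\label{lem:field}
Suppose that $\CP<\infty$, and let $f\in L^2(\pi)$ have mean zero. There are fields $F_k\in C_c^\infty(\Omega;\R^d)$ such that $\delta F_k\to f$ in $L^2(\pi)$ and
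\[
\limsup_k\int\norm{F_k}_g^2\dd\pi\le\CP\norm f_2^2,\qquad\limsup_k\cH(\norm{F_k}_g)\lesssim(1+d\,\CP)\,\norm f_2^2.
\]
\end{lemma}

The last ingredient follows from localization and is proved in Appendix~\ref{app:poincare}.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
If $g$ is $\ns$-symmetric on average and $V$ is convex, then $\CP\lesssim\ns$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Set $\eta_j=4^{-j-5}/\sqrt d$ for $j\ge0$. Then $\eta_j\le\eta_\star$, and $\cR_1$ uses $\eta_j$ with probability $2^{-j-6}$. By Lemma~\ref{lem:hardy}, there is an $n\ge0$ with $4^n\lesssim d$ and $\cB_{\eta_n}=\varnothing$.

Let $f$ be a bounded Borel function with mean zero, and put $G=15\,(\sum_{j\ge0}2^{-j}G_{\eta_j}^2)^{1/2}$. Then $\norm G_2^2\lesssim\cE_{\cR_1}(f)$ and $15\,G_{\eta_j}\le2^{j/2}G$. By Lemma~\ref{lem:couple}, condition~\eqref{eq:osc} holds with $E_j=\cB_{\eta_j}$ and $\Delta_j=c_1\eta_j$. For the resulting weight $w$ and every compactly supported Lipschitz $u$, Lemma~\ref{lem:hardy} gives
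\[
\int w^2u^2\dd\pi\lesssim d\,\norm u_2^2+\sum_{j=1}^n2^j\eta_j^{-2}\cdot\sqrt d\,\eta_{j-1}^3\,\cH(u)\lesssim\sum_{j\ge0}2^j4^{-j}\,\cH(u)\lesssim\cH(u).
\]
Apply Lemma~\ref{lem:chain} to the fields $F_k$ of Lemma~\ref{lem:field}, use the last display with $u=\norm{F_k}_g$, and let $k\to\infty$. We obtain
\[
\norm f_2^2\lesssim\cE_{\cR_1}(f)^{1/2}\,(2^n+1+d\,\CP)^{1/2}\,\norm f_2.
\]
Since $2^n\lesssim\sqrt d$ and bounded functions are dense in $L^2(\pi)$, this gives $1/\gap(\cR_1)\lesssim\sqrt d+d\,\CP$. The remaining claims follow from Lemma~\ref{lem:poincare}, the bound $\ns\ge1$, and~\eqref{eq:contraction}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:hardy} and~\ref{lem:couple}}

Both proofs use the following estimate. Although $\ell_t(x,\cdot)$ can be large at some base points $x$, its gradient in $x$ is controlled at every base point.

\begin{lemma}[Score estimates]\label{lem:score}
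For all $t\le\eta_\star$, $x\in\Omega$, and $v\in\R^d$,
\begin{align}
\int_{\R^d}|\inner{\nabla_xp_x^t(z),v}|\dd z&\le\frac{2\norm v_x}t,\label{eq:score1}\\
\int_{\El(x,4tR)}\norm{\nabla_x\ell_t(x,z)}_{x,*}^2\,p_x^t(z)\dd z&\lesssim d.\label{eq:score2}
\end{align}
\end{lemma}

\begin{proof}
Choose coordinates with $g(x)=I$, and write $z=x+t\xi$ with $\xi\sim\mathsf N(0,I_d)$. Let $Q$ be the vector with entries $Q_k=\cJ_x[\xi,\xi,e_k]-(\Tr_{12}\cJ_x)_k$. By SSC, $\E\inner{Q,v}^2=2\norm{\cJ_x[\cdot,\cdot,v]}_\F^2\le8|v|^2$. Differentiating with $z$ fixed gives
\[
\nabla_x\log p_x^t(z)=\frac\xi t-\frac Q2,\qquad\nabla_x\log p_z^t(x)=\frac{g(z)\,\xi}t.
\]
The first formula bounds the left side of~\eqref{eq:score1} by $(1/t+\sqrt2)|v|\le2|v|/t$.

Subtracting gives $\nabla_x\ell_t=-Q/2-(g(z)-I)\xi/t$, and $\E|Q|^2\le8d$. Take a smooth cutoff $0\le\chi\le1$ that equals one on $\{|\xi|\le4R\}$, is supported in $\{|\xi|<8R\}$, and has $|\nabla\chi|\le1/R$. Put $Y(\xi)=\chi(\xi)\,(g(x+t\xi)-I)$. For~\eqref{eq:score2}, it suffices to show that $\E|Y\xi|^2\lesssim t^2d$.

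Let $\dv Y=\sum_k(\partial_kY)e_k$. The Gaussian case of~\eqref{eq:bochner}, applied to each row of $Y$, gives
\begin{equation}\label{eq:rows}
\E|Y\xi-\dv Y|^2\le\E\norm Y_\F^2+\E\sum_k\norm{\partial_kY}_\F^2.
\end{equation}
On the support of $\chi$ we have $|z-x|\le8tR\le1/4$. There, Fact~\ref{fact:compare} and SSC give
\[
\norm{g(z)-I}_\F\le32tR\le1,\qquad\norm{I-g(z)^{-1}}_\F\le2,\qquad\norm{\partial_kg(z)}_\F\le6.
\]
Since $\partial_kY=t\chi\,\partial_kg(z)+(\partial_k\chi)(g(z)-I)$, the right side of~\eqref{eq:rows} is $O(t^2d)$. Finally,
\[
\sum_k\partial_kg(z)\,e_k=g(z)^{1/2}\,\Tr_{23}\cJ_z+\sum_k\partial_kg(z)\,(I-g(z)^{-1})e_k.
\]
The first term has norm at most $\sqrt{2d}$ by the mixed-trace bound. The second has norm at most $12\sqrt d$ by Cauchy--Schwarz. Hence $|\dv Y|\le14t\sqrt d+32t$, and $\E|Y\xi|^2\lesssim t^2d$ follows.
\end{proof}

As in~\cite{CK26}, the log proposal ratio is the integral of a cubic polynomial along the proposal. Set
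\[
P_y(\zeta)=\tfrac12\bigl(\cJ_y[\zeta,\zeta,\zeta]-\inner{\Tr_{12}\cJ_y,\zeta}\bigr).
\]
The quantity $\ell_s(x,x+sh)$ is the increment of $\frac12h\tp g(y)h-\frac12\log\det g(y)$ from $y=x$ to $y=x+sh$. Therefore
\begin{equation}\label{eq:path}
\ell_s(x,x+sh)=\int_0^sP_{x+th}\bigl(g(x+th)^{1/2}h\bigr)\dd t.
\end{equation}

\begin{lemma}[Exponential moment]\label{lem:exp}
For $y\in\Omega$ and $|\zeta|\le2R$, we have $|P_y(\zeta)|\lesssim d^{3/2}$. There is a universal $c_0>0$ such that, for $\zeta\sim\mathsf N(0,I_d)$,
\[
\E\bigl[\exp(c_0|P_y(\zeta)|/\sqrt d)\bigm||\zeta|\le2R\bigr]\le2.
\]
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:J}. Drop the subscript $y$, and define $Q$ as in the previous proof. Then $\partial_iP=\frac12Q_i+\cJ[e_i,\zeta,\zeta]$, so
\[
\E|\nabla P|^2\lesssim\norm\cJ_\F^2+|\Tr_{23}\cJ|^2\lesssim d.
\]
Also $\norm{\nabla^2P}_\op\le6|\zeta|$ by~\eqref{eq:J}. Let $2\le k\le2d$, so that $\norm{\,|\zeta|\,}_{L^k}\lesssim\sqrt d$. Fact~\ref{fact:gauss}(a), applied to $|\nabla P|$, gives $\norm{\,|\nabla P|\,}_{L^k}\lesssim\sqrt{kd}$. Applied to the odd function $P$, it then gives $\norm P_{L^k}\lesssim k\sqrt d$. For $k>2d$, the first claim gives $|P|\lesssim k\sqrt d$ on $\{|\zeta|\le2R\}$. This event has probability at least $1/2$, so the conditional $L^k$-norm of $P$ is $O(k\sqrt d)$ for every $k\ge1$. Expanding the exponential finishes the proof.
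\end{proof}

We record a consequence that is used here and in \S\ref{sec:fixed}. Fix $\eta\le\eta_\star$. For $0<t\le\eta$ and $x,y\in\Omega$, set
\[
\Psi_t(x,y)=\Bigl(P_y\bigl(g(y)^{1/2}\tfrac{y-x}t\bigr)-\frac1{2\eta}\Bigr)_+\,\Ind_{\{x\in\El(y,2tR)\}}.
\]
If $\norm h_x\le R$, then $\norm h_{x+th}\le2R$ for $t\le\eta$ by Fact~\ref{fact:compare}. So for $s\le\eta$, identity~\eqref{eq:path} shows that
\begin{equation}\label{eq:witness}
\norm h_x\le R\ \text{ and }\ \ell_s(x,x+sh)\ge1\quad\Longrightarrow\quad2\int_0^s\Psi_t(x,x+th)\dd t\ge1.
\end{equation}
Let $\mathsf Q_y^t$ be $\cP_y^t$ conditioned on $\El(y,2tR)$, and put $\lambda=c_0/\sqrt d$. Since $e^{a_+}\le1+e^a$, Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:mgf}
\int e^{\lambda\Psi_t(x,y)}\,\mathsf Q_y^t(\mathrm dx)\le1+\theta_\eta,\qquad\text{where}\quad\theta_\eta=2\exp\Bigl(-\frac{c_0}{2\eta\sqrt d}\Bigr)\lesssim\eta^2d.
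\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
By~\eqref{eq:path} and Lemma~\ref{lem:exp}, $\ell_\eta(x,z)\le C\eta d^{3/2}$ for $z\in\El(x,\eta R)$. This proves the second claim. We prove the first in three steps.

\emph{Step 1: the potential.}
We claim that
\begin{equation}\label{eq:V}
X^2:=\int u^2\norm{\nabla V}_*^2\dd\pi\lesssim\cH(u).
\end{equation}
Integration by parts gives $X^2=\int\dv(u^2g^{-1}\nabla V)\dd\pi$. The integrand equals
\[
2u\,\inner{\nabla u,g^{-1}\nabla V}-u^2\inner{\Tr_{23}\cJ,\,g^{-1/2}\nabla V}+u^2\Tr(g^{-1}\nabla^2V).
\]
Hence $X^2\le3\,\cH(u)^{1/2}X+\cH(u)$, which implies~\eqref{eq:V}.

\emph{Step 2: conditioning on an intermediate point.}
Fix $t\le\eta$ and $y\in\Omega$. On $\El(y,2tR)$, define
\[
\varphi(x)=u(x)\,\pi(x)^{1/2}\,e^{\ell_t(x,y)/2}.
\]
Then $\varphi(x)^2\,p_y^t(x)=u(x)^2\,\pi(x)\,p_x^t(y)$ and
\[
\nabla\varphi=\pi^{1/2}e^{\ell_t/2}\,\Bigl(\nabla u+\frac u2\,(\nabla_x\ell_t-\nabla V)\Bigr).
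\]
For $x\in\El(y,2tR)$, Fact~\ref{fact:compare} gives $\norm\cdot_{y,*}^2\le2\norm\cdot_{x,*}^2$ and $y\in\El(x,4tR)$. Apply Fact~\ref{fact:gauss}(b) to $\mathsf Q_y^t$, $\varphi$, and $\lambda\Psi_t(\cdot,y)$, and use~\eqref{eq:mgf}. The normalizing constant of $\mathsf Q_y^t$ cancels, and we get
\begin{multline*}
\lambda\int_\Omega\Psi_t(x,y)\,u(x)^2\,p_x^t(y)\,\pi(\mathrm dx)\\
\lesssim\eta^2\int_{\{x:\,y\in\El(x,4tR)\}}\Bigl(\norm{\nabla u}_*^2+u^2\bigl(\norm{\nabla V}_*^2+\norm{\nabla_x\ell_t(x,y)}_{x,*}^2+d\bigr)\Bigr)\,p_x^t(y)\,\pi(\mathrm dx).
\end{multline*}
Integrate over $y\in\Omega$ and exchange the integrals. By~\eqref{eq:score2} and~\eqref{eq:V},
\begin{equation}\label{eq:step2}
\int_\Omega u(x)^2\int_\Omega\Psi_t(x,y)\,p_x^t(y)\dd y\;\pi(\mathrm dx)\lesssim\sqrt d\,\eta^2\,\cH(u).
\end{equation}

\emph{Step 3: integrating along the proposal.}
If $h\sim\mathsf N(0,g(x)^{-1})$, then $x+th$ has density $p_x^t$. Averaging~\eqref{eq:witness} over $h$, with $s=\eta$, therefore gives
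\[
\Ind_{\cB_\eta}(x)\le200\int_0^\eta\!\int_\Omega\Psi_t(x,y)\,p_x^t(y)\dd y\dd t.
\]
Multiply by $u(x)^2$, integrate against $\pi$, and apply~\eqref{eq:step2} for each $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
We omit the index $\eta$ from $p$, $q$, $\cP$, and $\ell$. Integrating~\eqref{eq:score1} along a segment and using Fact~\ref{fact:compare} gives
\begin{equation}\label{eq:tv}
\dtv(\cP_x,\cP_y)\le4c_1\qquad\text{for all }x,y\in\El(x_0,c_1\eta).
\end{equation}

(a) Let $x\in\El(x_0,c_1\eta)$, $x_s=x_0+s(x-x_0)$, and $S=\El(x_0,\eta R)$. For $s\in[0,1]$, we have $\norm{x-x_0}_{x_s}\le2c_1\eta$ and $S\subseteq\El(x_s,4\eta R)$. Take a $C^1$ function $\psi:\R\to[0,1]$ with $|\psi'|\le1$ that vanishes on $(-\infty,1]$ and equals one on $[3,\infty)$. Set
\[
b(s)=\int_S\psi(\ell(x_s,z))\,p_{x_s}(z)\dd z.
\]
Since $x_0\notin\cB_\eta$, we have $b(0)\le1/100$. The two bounds of Lemma~\ref{lem:score} give $|b'(s)|\lesssim c_1\eta\sqrt d+c_1\lesssim c_1$. Together with~\eqref{eq:tv}, this yields
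\[
\cP_x(\cA_x)\le b(1)+\cP_x(S^c)\le\tfrac2{100}+Cc_1,
\]
which is at most $1/20$ when $c_1$ is small.

(b) We may assume that $V(x)\le V(y)$. The set $H=\{z:\inner{\nabla V(x),z-x}\le0\}$ has $\cP_x(H)\ge1/2$. Let
\[
Z=\bigl(H\cap\El(x,\eta R)\cap\El(y,\eta R)\bigr)\setminus(\cA_x\cup\cA_y).
\]
For $z\in Z$, Taylor's formula, the bound $\nabla^2V\preceq g$, and Fact~\ref{fact:compare} give
\[
V(z)\le V(x)+\norm{z-x}_x^2\le V(x)+1\le V(y)+1.
\]
Since $z\notin\cA_x\cup\cA_y$, both $\ell(x,z)$ and $\ell(y,z)$ are at most $3$. Thus $q_x\ge e^{-4}p_x$ and $q_y\ge e^{-4}p_y$ on $Z$. By~\eqref{eq:tv},
\[
\int_Z\min\{q_x,q_y\}\dd z\ge e^{-4}\Bigl(\frac12-\frac4{100}-\frac2{100}-\frac2{20}\Bigr)\ge\frac1{225}.
\]
Now write $f(x)-f(y)=(f(x)-f(z))+(f(z)-f(y))$, and apply the triangle inequality in $L^2(\min\{q_x,q_y\}\dd z)$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:chain} and~\ref{lem:field}}

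\begin{proof}[Proof of Lemma~\ref{lem:chain}]
\emph{Step 1: a single curve.}
Let $\sigma:[0,l]\to\Omega$ be a $C^1$ curve with $\norm{\sigma'(s)}_{\sigma(s)}=1$. We claim that
\begin{equation}\label{eq:curve}
|f(\sigma(l))-f(\sigma(0))|\le2^{n/2}\bigl(G(\sigma(0))+G(\sigma(l))\bigr)+16\int_0^l(wG)(\sigma(s))\dd s.
\end{equation}
Put $a_j=\Delta_j/4$. By Fact~\ref{fact:compare}, $|s-s_0|\le2a_j$ implies $\sigma(s)\in\El(\sigma(s_0),\Delta_j)$. So~\eqref{eq:osc} holds at level $j$ on every arc of length at most $2a_j$ that is not contained in $E_j$.

If some $j\le n$ has $a_j\ge l$ and the curve is not contained in $E_j$, then~\eqref{eq:curve} follows at once. Otherwise $a_n<l$, because $E_n$ is empty. Let $i\ge0$ be the least index with $a_i<l$. The curve then lies in $E_{i-1}$. Cut $[0,l]$ into equal closed intervals with length in $[a_i/2,a_i]$, and give them level $i$. Whenever an interval of level $j$ has its image in $E_j$, replace it by its four quarters and give them level $j+1$. This process stops by level $n$. Each final interval $I$, of level $j=j(I)$, has three properties:
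\[
a_j/2\le|I|\le a_j,\qquad\sigma(I)\subseteq E_{j-1},\qquad\sigma(I)\not\subseteq E_j.
\]

Let $f_I$ and $G_I$ be the averages of $f\circ\sigma$ and $G\circ\sigma$ over $I$. Suppose that $I$ and $I'$ are adjacent and $j(I)\le j(I')$. Then~\eqref{eq:osc} holds at level $j(I)$ on $\sigma(I\cup I')$. Averaging it over $I\times I'$ gives
\[
|f_I-f_{I'}|\le2^{j(I)/2}G_I+2^{j(I')/2}G_{I'}.
\]
In the same way, the first interval satisfies $|f(\sigma(0))-f_I|\le2^{n/2}G(\sigma(0))+2^{j(I)/2}G_I$, and the last interval satisfies the analogous bound. The first two properties give $2^{j(I)/2}G_I\le8\int_I(wG)\circ\sigma$. Summing along the curve proves~\eqref{eq:curve}.

\emph{Step 2: averaging over trajectories.}
We use Moser's flow construction~\cite{Mos65}. For $\epsilon>0$ and $t\in[0,1]$, set
\[
m_t=\sqrt{(\delta F)^2+\epsilon^2}+(t-\tfrac12)\,\delta F.
\]
This function is $C^1$ and at least $\epsilon/2$. The velocity field $F/m_t$ is $C^1$ with compact support, so it generates a flow $\Phi_t$ on $\Omega$. Since $\partial_t(m_t\pi)=\pi\,\delta F=-\dv(m_t\pi\cdot F/m_t)$, the map $\Phi_t$ pushes $m_0\pi$ forward to $m_t\pi$. Each trajectory is either constant or has nonvanishing speed $\norm F_g/m_t$, so~\eqref{eq:curve} applies after reparametrization. Therefore
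\begin{align*}
\int f\,\delta F\dd\pi&=\int(f\circ\Phi_1-f)\,m_0\dd\pi\\
&\le2^{n/2}\int G\,(m_0+m_1)\dd\pi+16\int_0^1\!\int wG\,\frac{\norm F_g}{m_t}\,m_t\dd\pi\dd t.
\end{align*}
As $\epsilon\to0$, the sum $m_0+m_1$ tends uniformly to $2|\delta F|$. Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
The mean-zero functions in $L^2(\pi)\cap H^1_{\mathrm{loc}}(\Omega)$ with finite energy $\int\norm{\nabla U}_*^2\dd\pi$ form a Hilbert space under the energy norm. On this space, $\varphi\mapsto\int f\varphi\dd\pi$ has norm at most $\CP^{1/2}\norm f_2$. Let $U$ represent this functional, and set $F=g^{-1}\nabla U$. Since $f$ has mean zero, $\delta F=f$ holds weakly, and
\[
\int\norm F_g^2\dd\pi\le\CP\norm f_2^2.
\]
The equation $-\dv(\pi g^{-1}\nabla U)=\pi f$ has $C^1$ coefficients. By interior regularity~\cite[\S6.3.1]{Eva10}, $U\in H^2_{\mathrm{loc}}$, so $F\in H^1_{\mathrm{loc}}$.

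For any field $X$, write $A_X=g^{1/2}(\Dd X)g^{-1/2}$, and let $A_X^-$ be its antisymmetric part. Differentiation gives
\[
A_F=g^{-1/2}(\nabla^2U)\,g^{-1/2}-\cJ[\,\cdot,\,g^{1/2}F,\,\cdot\,].
\]
The first term is symmetric, and the second has operator norm at most $2\norm F_g$. Hence $\norm{A_F^-}_\F\le2\sqrt d\,\norm F_g$.

Next we cut off near the boundary. The function $s(x)=\operatorname{dist}(x,\partial\K)$ is concave on $\K$. At a point of differentiability, $0\le s(x+v)\le s(x)+\inner{\nabla s(x),v}$ whenever $\norm v_x\le1$. Thus $\norm{\nabla\log s}_*\le1$ almost everywhere. The functions $\chi_k=\min\{1,(2+k^{-1}\log s)_+\}$ have compact support in $\Omega$, tend to one pointwise, and satisfy $\norm{\nabla\chi_k}_*\le1/k$. For $X_k=\chi_kF$, we get
\[
\delta X_k=\chi_kf-\inner{\nabla\chi_k,F}\to f\ \text{ in }L^2(\pi),\qquad\norm{A_{X_k}^-}_\F\le3\sqrt d\,\norm F_g.
\]
Every field satisfies $\Tr[(\Dd X)^2]=\Tr[A_X^2]=\norm{A_X}_\F^2-2\norm{A_X^-}_\F^2$. So~\eqref{eq:bochner} and the convexity of $V$ give
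\[
\limsup_k\int\norm{A_{X_k}}_\F^2\dd\pi\le\norm f_2^2+18d\int\norm F_g^2\dd\pi\le(1+18d\,\CP)\,\norm f_2^2.
\]
Mollify each $X_k$ to a field $F_k\in C_c^\infty(\Omega;\R^d)$ that is close enough in $H^1$ to preserve these limits. The function $u=\norm{F_k}_g$ is Lipschitz with compact support. Differentiating $u^2=F_k\tp gF_k$ and using~\eqref{eq:J} gives $\norm{\nabla u}_*\le\norm{A_{F_k}}_\op+u$ almost everywhere. The bound on $\cH(\norm{F_k}_g)$ follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed} via a weak Poincar\'e inequality}\label{sec:fixed}

We keep the normalization of \S\ref{sec:gap}. With a single radius, we discard the points that are not good and pay for their mass. To bound this mass, we follow the stopping argument of \cite[Lemma~4]{CK26}, with Lemma~\ref{lem:exp} in place of their moment estimate.

\begin{lemma}\label{lem:mass}
For $\eta\le\eta_\star$, the set $\Xi$ of $\eta$-good points satisfies $\pi(\Xi^c)\lesssim\theta_\eta$, with $\theta_\eta$ as in~\eqref{eq:mgf}.
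\end{lemma}

\begin{proof}
Suppose that $x+\eta h\in\cA_x$. By~\eqref{eq:path}, there is a first time $s\le\eta$ at which $\ell_s(x,x+sh)=1$, and~\eqref{eq:witness} applies to this $s$. For $0<t\le s$ and $y=x+th$, we have $\ell_t(x,y)\le1$, and convexity gives $V(y)\le V(x)+1$. Hence $\pi(x)\,p_x^t(y)\le e^2\,\pi(y)\,p_y^t(x)$ at these times. Averaging over $x\sim\pi$ and $h\sim\mathsf N(0,g(x)^{-1})$ gives
\[
\int\cP_x^\eta(\cA_x)\,\pi(\mathrm dx)\le2e^2\int_0^\eta\!\int_\Omega\int_\Omega\Psi_t(x,y)\,p_y^t(x)\dd x\;\pi(\mathrm dy)\dd t\le\frac{2e^2\eta\,\theta_\eta}\lambda\lesssim\theta_\eta.
\]
The second inequality uses $\lambda\Psi_t\le e^{\lambda\Psi_t}-1$ and~\eqref{eq:mgf}. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\eta=c/(L\sqrt d)\le\eta_\star$, and let $f$ be a Borel function with values in $[0,b]$. By Lemma~\ref{lem:couple}(b), condition~\eqref{eq:osc} holds with $n=0$, $\Delta_0=c_1\eta$, and $G=15\,G_\eta+b\,\Ind_{\Xi^c}$. Lemmas~\ref{lem:chain} and~\ref{lem:field}, applied to $f-\int f\dd\pi$, give $\Var_\pi f\lesssim(1+\CP/\eta^2)\,\norm G_2^2$. By Lemmas~\ref{lem:poincare} and~\ref{lem:mass},
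\begin{equation}\label{eq:weak}
\Var_\pi f\le W\,\bigl(\cE_\eta(f)+\theta_\eta b^2\bigr),\qquad\text{where}\quad W=C\ns/\eta^2\ge1.
\end{equation}

Let $\rho=\mathrm d\mu_0/\mathrm d\pi$ and $b=4M/\veps$, so that $\int(\rho-b)_+\dd\pi\le M/b=\veps/4$. The functions $f_N=\widetilde\cT_\eta^N\min\{\rho,b\}$ take values in $[0,b]$. Since $\widetilde\cT_\eta$ has spectrum in $[0,1]$, we have $\Var_\pi f_{N+1}\le\Var_\pi f_N-\frac12\cE_\eta(f_N)$. Inserting~\eqref{eq:weak} and iterating gives
\[
\Var_\pi f_N\le Me^{-N/(2W)}+W\theta_\eta b^2.
\]
By the definition of $L$, the last term is at most $C\veps^2c^{-2}L^2e^{4L-c_0L/(2c)}$. This is at most $\veps^2$ when $c$ is small, because $L\ge1$. For $N\ge2W\log(M/\veps^2)$, we conclude that
\[
\dtv(\mu_0\widetilde\cT_\eta^N,\pi)\le\frac\veps4+\frac12\sqrt{\Var_\pi f_N}\le\veps.
\]
Since $W\asymp d\ns L^2$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} via test functions}

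\subsection{A cylinder: parts (a) and (b)}

Let $\K=\{(x,y)\in\R^{d-1}\times\R:|x|\le1,\ |y|\le1\}$ and $s=1-|x|^2$. For parameters $A,B,\Lambda>0$, let $g$ be block diagonal with blocks
\[
g_1(x)=\frac A{s^2}\,xx\tp+\frac Bs\,I,\qquad g_2(y)=\frac\Lambda{(1-y)^2}+\frac\Lambda{(1+y)^2}.
\]
We use the test function $f(x,y)=y$, which has variance $1/3$. Reversibility forces half of the accepted flow to move toward the axis, and long proposals rarely do so.

Write the proposed increment as $(u,u')$. Given the current point, $u$ and $u'$ are independent, and $\E(u')^2\le\eta^2/\Lambda$. The stationary measure of accepted moves is symmetric in its two endpoints and is dominated by the measure of proposed moves. Therefore
\[
\cE_\eta(f)\le\frac{\eta^2}\Lambda\,\sup_{x\ne0}\,\mathbb P\bigl(|x+u|\le|x|\bigr).
\]
The event implies $-2\inner{x,u}\ge|u_\perp|^2$, where $u_\perp$ is the component of $u$ orthogonal to $x$. The variable $\inner{x,u}$ is centered, has variance at most $\eta^2s^2/A$, and is independent of $u_\perp$. Also $|u_\perp|^2=\eta^2sX/B$, where $X$ is chi-square with $d-2$ degrees of freedom and $\E X^{-2}=1/((d-4)(d-6))$. Chebyshev's inequality, conditionally on $X$, gives
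\begin{equation}\label{eq:cyl}
\cE_\eta(f)\le\frac{4B^2}{A\Lambda\,(d-4)(d-6)}\qquad\text{for every }\eta>0.
\end{equation}
The same bound then holds for every radius mixture $\mathsf T$, and $\gap(\mathsf T)\le3\,\cE_{\mathsf T}(f)$.

For the mixing time, start from $\mu_0=(1+f)\pi$. After $N$ lazy steps, the mean of $f$ is $\int f\,\widetilde{\mathsf T}^Nf\dd\pi\ge\frac13-\frac N2\cE_{\mathsf T}(f)$. Since $|f|\le1$, the TV distance is at least $1/12$ as long as $N\le1/(3\,\cE_{\mathsf T}(f))$. It remains to choose the parameters.

For (b), take $A=4$, $B=2$, and $\Lambda=\nu-1$. Then $g$ is the Hessian of the $\nu$-self-concordant barrier $-\log(1-|x|^2)-\Lambda\log(1-y^2)$, and~\eqref{eq:cyl} is $O(1/(d^2\nu))$.

For (a), take $A=16d$ and $B=8d/\gamma$, so that~\eqref{eq:cyl} is $O(1/(\gamma^2d\Lambda))$. To verify the hypotheses, set $a=\sqrt A\,g_1^{-1/2}x/s$ and $S=(B/s)\,g_1^{-1}$. Then $aa\tp+S=I$, so $|a|\le1$ and $0\preceq S\preceq I$. Differentiation gives the tensor of the first block:
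\begin{align*}
\cJ[\cdot,\cdot,w]&=\frac{\sqrt A}B\bigl((Sw)a\tp+a(Sw)\tp\bigr)+\frac{2\inner{a,w}}{\sqrt A}\,(I+aa\tp),\\
\Tr_{23}\cJ&=\frac{\sqrt A}B\bigl(Sa+(\Tr S)\,a\bigr)+\frac2{\sqrt A}\,(I+aa\tp)a.
\end{align*}
Since $\sqrt A/B=\gamma/(2\sqrt d)$, we get $\norm{\cJ[\cdot,\cdot,w]}_\F\le(\gamma/\sqrt d+1)|w|\le2|w|$ and $|\Tr_{23}\cJ|\le\gamma\sqrt d/2+1/\sqrt d$. The tensor of the second block is a scalar of size at most $2/\sqrt\Lambda\le2/\sqrt d$. Hence $g$ is SSC, and its mixed trace has norm at most $\gamma\sqrt d/2+3/\sqrt d\le\gamma\sqrt d$.

Both points $x\pm h$ lie in the unit ball exactly when $2|\inner{x,h}|+|h|^2\le s$. This condition follows from $h\tp g_1h\le1$, because $2/\sqrt A+1/B\le1$. It implies $h\tp g_1h\le A/4+B\le12d$. The second block is $2\Lambda$-symmetric on $[-1,1]$, so $g$ is $14\Lambda$-symmetric. \qed

\subsection{A cube: part (c)}

Let $\K=[-1,1]^d$ and $\epsilon=d^{-2}$. Set $\sigma(t)=1-|t|$ for $|t|\ge\epsilon$, and $\sigma(t)=1-\epsilon/2-t^2/(2\epsilon)$ for $|t|\le\epsilon$. Then $\sigma$ is $C^1$, $|\sigma'|\le1$, and $(1-|t|)/2\le\sigma(t)\le1-|t|$. Define
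\[
g(x)=\Diag\bigl(\sigma(x_1)^{-2},\dots,\sigma(x_{d-1})^{-2},\,d\,\sigma(x_d)^{-2}\bigr).
\]
The tensor $\cJ_x$ is diagonal with entries of size at most $2$. So $g$ is SSC with $2$-bounded mixed trace, and the bounds on $\sigma$ make it $8d$-symmetric. Theorem~\ref{thm:gap} gives $\gap(\cR_{1/2})\gtrsim d^{-2}$.

The test function $x_d$ gives $\gap(\cT_\eta)\le3\eta^2/(2d)$. This proves the claim for $\eta\le C_1(\log d)/d$, where $C_1\ge1$ is a constant chosen below.

For larger $\eta$, the walk is trapped near the origin. The acceptance probability $\alpha(x)=\int_\Omega q_x^\eta(z)\dd z$ is continuous by dominated convergence. Testing with indicators of shrinking balls around $0$ therefore gives $\gap(\cT_\eta)\le\alpha(0)$. Moreover,
\[
\alpha(0)\le\int_\Omega p_z^\eta(0)\dd z=H(\eta)^{d-1}H(\eta/\sqrt d),\qquad\text{where}\quad H(\eta)=\int_{-1}^1\frac{e^{-t^2/(2\eta^2\sigma(t)^2)}}{\sqrt{2\pi}\,\eta\,\sigma(t)}\dd t.
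\]
The range $|t|\le\epsilon$ contributes at most $2\epsilon/\eta$ to $H(\eta)$. On the rest, substitute $v=t/(1-|t|)$. For a standard Gaussian $Z$, this gives
\[
H(\eta)\le\E\,\frac1{1+\eta|Z|}+\frac{2\epsilon}\eta.
\]
For $\eta\ge1/d$, it follows that $H(\eta)\le1-c\min\{\eta,1\}+2/d$ and $H(\eta/\sqrt d)\le3$. Hence $\alpha(0)\lesssim e^{-c(d-1)\min\{\eta,1\}}$. This is $O(d^{-3})$ for $\eta\ge C_1(\log d)/d$ once $C_1$ is large enough. \qed

\section{Applications}

Theorem~\ref{thm:gap} needs no new calculations with weights. We use the following first-order estimates of Chen and Kook.

\begin{fact}[{\cite[\S\S6.1--6.3]{CK26}}]\label{fact:CK}
The normalized Lee--Sidford, Lewis-weight, and John metrics are $C^1$, SSC, and have $2$-bounded mixed trace. The first two are $O(d\log^2(em))$-symmetric, and the third is $O(d\log^2(em/d))$-symmetric. The hybrid metric of Corollary~\ref{cor:psd} is $C^1$, SSC, and $O(k^2\log^2(em))$-symmetric, and it has $4$-bounded mixed trace.
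\end{fact}

\begin{proof}[Proof of Corollaries~\ref{cor:poly} and~\ref{cor:psd}]
Apply Theorem~\ref{thm:gap} with $\beta=0$, $\ns=2\bar\nu$, and the parameters of Fact~\ref{fact:CK}. For the PSD cone, the ambient dimension is $k(k+1)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
For $g=d\,\nabla^2\phi$, self-concordance gives $\norm{\cJ_x[\cdot,\cdot,w]}_\op\le2|w|/\sqrt d$, so $g$ is SSC. The tensor $\cJ_x$ is fully symmetric, so its two traces agree, and~\eqref{eq:J} gives $\gamma=2$. Since $d\phi$ is a $d\nu$-self-concordant barrier, Remark~\ref{rem:sym} gives $\ns=4d\nu$. Theorem~\ref{thm:gap} now applies.
\end{proof}

\appendix
\section{Deferred proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

We use the localization lemma and Muckenhoupt's criterion in the following forms.

\begin{fact}[{\cite[\S2]{KLS95}}]\label{fact:loc}
Let $\varphi_1,\varphi_2$ be continuous on a convex body $\K'$, with $\int_{\K'}\varphi_1>0$ and $\int_{\K'}\varphi_2=0$. Then there are points $a,a+v\in\K'$ and an affine function $l\ge0$ on $[0,1]$ such that
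\[
\int_0^1\varphi_1(a+tv)\,l(t)^{d-1}\dd t>0,\qquad\int_0^1\varphi_2(a+tv)\,l(t)^{d-1}\dd t=0.
\]
\end{fact}

\begin{fact}[\cite{Muc72}]\label{fact:muck}
Let $\omega,\omega_1$ be positive weights on $(m,1)$. Every $\varphi\in C^1([m,1])$ satisfies
\[
\int_m^1(\varphi-\varphi(m))^2\,\omega\le4\,\sup_{m<t<1}\Bigl(\int_t^1\omega\int_m^t\frac1{\omega_1}\Bigr)\int_m^1(\varphi')^2\,\omega_1.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
We first work on a segment $[a,a+v]\subset\Omega$ with $v\ne0$. Let $e(t)=\norm v_{a+tv}^2$, and let $\omega$ be a positive log-concave probability density on $(0,1)$. We claim that, for a universal $C_2$,
\begin{equation}\label{eq:needle}
\Var_\omega\varphi\le C_2\ns\int_0^1\frac{(\varphi')^2}e\,\omega\qquad\text{for all }\varphi\in C^1([0,1]).
\end{equation}

Define $t_p$ by $\int_{t_p}^1\omega=p$, and let $I(p)=\omega(t_p)$. Then $\mathrm dt_p/\mathrm dp=-1/I(p)$, and $I'(p)=-(\log\omega)'(t_p)$ is nonincreasing in $p$. So $I$ is positive and concave on $(0,1)$. For $p\le1/2$, it follows that $I\asymp I(p)$ on $[p/4,3p/2]$. Hence the three consecutive intervals $[t_{3p/2},t_p]$, $[t_p,t_{p/2}]$, and $[t_{p/2},t_{p/4}]$ all have length $\asymp p/I(p)$.

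Cut the middle interval into $O(1)$ equal intervals $T$ whose concentric doubles lie in $[0,1]$. Average symmetry, applied at the midpoint of $T$ with $h=|T|v$, gives $|T|\int_Te\le\ns$. Therefore
\[
\int_{t_p}^{t_{p/2}}\frac e\omega\lesssim\frac1{I(p)}\cdot\frac{\ns I(p)}p=\frac\ns p.
\]
Summing over dyadic values gives $p\int_{t_{1/2}}^{t_p}e/\omega\lesssim\ns$ for all $p\le1/2$. Apply Fact~\ref{fact:muck} with $m=t_{1/2}$ and $\omega_1=\omega/e$, and argue in the same way to the left of $t_{1/2}$. This proves~\eqref{eq:needle}.

Now let $\K'\subset\Omega$ be a convex body, and let $U$ be smooth with $\int_{\K'}U\dd\pi=0$. Suppose that $\int_{\K'}(U^2-C_2\ns\norm{\nabla U}_*^2)\dd\pi>0$. Fact~\ref{fact:loc} gives a segment on which the same two relations hold for the log-concave weight $\omega(t)\propto\pi(a+tv)\,l(t)^{d-1}$. If $v=0$, they say that $U(a)=0$ and $U(a)^2>0$, which is impossible. If $v\ne0$, then $\varphi(t)=U(a+tv)$ has mean zero under $\omega$ and satisfies $(\varphi')^2\le e\,\norm{\nabla U}_*^2$. This contradicts~\eqref{eq:needle}.

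Thus $\pi$ conditioned on $\K'$ satisfies the Poincar\'e inequality with constant $C_2\ns$ for smooth functions, and by density for all $H^1$ functions. Letting $\K'$ increase to $\Omega$ gives $\CP\le C_2\ns$.
\end{proof}

\end{document}
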